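# Limits of *Conformal-DP*: A Schwarz Lemma for Differential Privacy over Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conformal-DP mechanism of He, Tang, Rahimian and Joshi releases the Fréchet mean of $N$ points from a public ball of radius $r$. It adds Laplace noise in a conformally rescaled metric, with the aim of giving concentrated data less noise. In this paper, we study how much any conformal factor can gain. We prove a Schwarz lemma for the large-sample sensitivity of the conformal mean in every dimension $d\ge2$. It needs lower bounds on the curvature and injectivity radius of the original metric only, and it is sharp within a factor of two.

Suppose that the injectivity radius is at least $r$, the curvature is at least $-1/r^2$, and the noise is calibrated with a sensitivity bound $S/N$ valid at all large sample sizes. Then, for every smooth factor and every dataset whose mean is within $r/2$ of the center, the error is at least $\frac r{400}\min\{1,\frac d{N\varepsilon}\}$ with probability at least $1-2^{-d}$.

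The condition on the calibration cannot be dropped. On small balls in compact manifolds, we construct oscillating factors tuned to $N$. For large $N\varepsilon$, they give error $O(ds/(N\varepsilon))$ on datasets of diameter at most a public $s\le r/12$. This rate is optimal for $\varepsilon\le d$.

**Index Terms.** Differential privacy, Fréchet mean, conformal transformation, Schwarz lemma.

## I. Introduction

Manifold-valued data, such as directions and covariance descriptors, often occupy a small part of the region in which they are allowed to lie. Differential Privacy (DP) must protect every dataset in that region. The Riemannian Laplace mechanism of Reimherr et al. [2] therefore has error of order $dr/(N\varepsilon)$, where $r$ is the radius of the public region, even when the data have diameter $s\ll r$.

He et al. [1] propose a geometric remedy. Their first stage privately computes a conformal factor $\phi$ from the data density. Their second stage computes the Fréchet mean and adds Laplace noise, both in the metric $g^*=\phi g$. Contracting the sparse regions reduces the radius of the domain, while lengths near the data change little. If this reduced the sensitivity from order $r/N$ to order $s/N$, the mechanism would adapt to the data.

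The analysis in [1] concerns one family of factors, obtained from a Helmholtz–Poisson equation, and gives only upper bounds. This leaves a question: *could a better conformal factor, or a sharper sensitivity analysis, replace the public radius $r$ by the data scale $s$?* The answer depends on how the noise is calibrated. Our contributions are as follows.

- **A Schwarz lemma for sensitivity (Theorem III.4).** Suppose that the domain is nonnegatively curved and $r\le\operatorname{inj}\mathcal M$. Then every fixed factor has sensitivity at least $(r-o(1))/N$, in the original units of length at the center. A Euclidean ball with no rescaling has sensitivity $2r/N$. The theorem extends to any lower curvature bound.
- **A finite-sample error floor (Theorem IV.1).** Suppose that the curvature is at least $-1/r^2$ and $r\le\operatorname{inj}\mathcal M$. Any calibration of the form $S/N$ that is valid at all large sample sizes leaves error at least of order $r\min\{1,d/(N\varepsilon)\}$ in the inner half of the domain. This holds even for $N$ identical points and a factor chosen with full knowledge of them.
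- **A conformal factor with the optimal rate (Theorem VI.1).** On small balls in compact manifolds, we construct a factor with many thin radial spokes, tuned to one sample size. For public $s$ and large $N\varepsilon$, it gives error $O(ds/(N\varepsilon))$.

Section II reviews related work. Sections III and IV give the lower bounds, and Sections V and VI give the construction and its guarantees. All proofs are in the Appendix.

## II. Related Work and Background

**Differential Privacy over Manifolds.** Sensitivity bounds for Fréchet means are usually derived from upper curvature bounds. This applies to [1], [2], to the mechanisms of Chang et al. [3], and to the barycenter stability results of Boukhateb et al. [4]. We argue in the opposite direction and deduce geometric restrictions from stability. Packing arguments [5] bound the worst-case error of all mechanisms, but they cannot rule out adaptation to concentrated data. Indeed, Euclidean mechanisms achieve such adaptation by locating the data and then clipping them [6], [7]. We know of no earlier sensitivity bound that limits the gain over a whole conformal class.

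**Schwarz Lemmas.** Ahlfors [8] and Yau [9] bound a conformal factor under a negative upper curvature bound on the new metric. Kloeckner [10], following Gromov and Pansu, uses an isoperimetric assumption instead. Neither is available here. We borrow Ahlfors' device of maximizing the factor relative to a complete metric. We replace his local curvature computation by an estimate along whole geodesics. It uses the Jacobi tensor formula of Hopf and Green [11] and a determinant inequality in the manner of Berger–Kazdan [12] and Croke [13].

**Oscillating Metrics.** Rapidly varying isotropic metrics can approximate anisotropic ones, as shown by Braides et al. [14] and Davini [15]. Our spoke factor uses this idea to imitate clipping.

**Notation.** Let $(\mathcal M,g)$ be a connected, complete Riemannian manifold of dimension $d\ge2$. We write $\rho$, $\mu$ and $B(x,T)$ for its distance, volume and open balls, and $\omega_d$ for the volume of the Euclidean unit ball. Curvature means sectional curvature unless stated otherwise. The public domain is
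$$\Omega=B(m_0,r),\qquad r\le\operatorname{inj}\mathcal M .$$
Datasets lie in $\Omega^N$, and $D\sim D'$ means that they differ in one entry.

A *conformal factor* is a smooth function $\phi$ bounded between two positive constants. The metric $g^*=\phi g$ has distance $\rho^*$ and volume $d\mu^*=\phi^{d/2}d\mu$. The *conformal mean* $\eta_\phi(D)$ minimizes $\sum_i\rho^*(\cdot,x_i)^2$ over $\mathcal M$, with ties broken by any fixed rule. The ordinary mean is $\eta=\eta_1$. Define
$$\Delta_N(\phi)=\sup_{D\sim D'}\rho^*\bigl(\eta_\phi(D),\eta_\phi(D')\bigr),\qquad S(\phi)=\liminf_{N\to\infty}N\Delta_N(\phi).$$

**The Conformal Laplace Release.** Given $\phi$, the second stage of [1] samples $Z$ from the law proportional to
$$\exp\{-\lambda\rho^*(\eta_\phi(D),z)\}\,d\mu^*(z).\tag{1}$$
We assume that this measure is finite, as it is when $\mathcal M$ is compact. The release is $\varepsilon$-DP whenever $\lambda\le\varepsilon/(2\Delta_N(\phi))$ [2, Theorem 1].

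## III. Lower Bounds on Conformal Sensitivity

### A. From Stability to Geometry

**Definition III.1.** A factor $\phi$ is *$S$-stable*, for $S<\infty$, if there are factors $\phi_j$ and integers $N_j\to\infty$ such that $\log\phi_j\to\log\phi$ uniformly and $N_j\Delta_{N_j}(\phi_j)\to S$.

In particular, $\phi$ is $S(\phi)$-stable whenever $S(\phi)$ is finite.

For $x\in\Omega$ and a $g^*$-unit vector $v$ at $x$, let $\gamma_v$ be the $g^*$-geodesic with initial velocity $v$. Call a continuous positive function $\ell(v)$ *admissible* if $\gamma_v([0,\ell(v)])\subset\Omega$ for every $v$. Let $U_v$ be the $g^*$-Hessian at $x$ of $\rho^*(\cdot,\gamma_v(\ell(v)))$, restricted to $v^\perp$. With $v$ uniform on the unit sphere, set
$$u(x,\ell)=\frac{1}{d-1}\,\mathbb E_v\operatorname{tr}U_v .$$
This is the average mean curvature at $x$ of the spheres centered at the far endpoints.

**Lemma III.2.** *Let $\phi$ be $S$-stable. Then no point of $\Omega$ lies in the $g^*$-cut locus of another. Moreover, $S\,u(x,\ell)\ge2$ for all $x\in\Omega$ and all admissible $\ell$.*

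*Proof.* See Appendix A.

### B. Geometry at a Maximum of the Factor

**Lemma III.3.** *Let $\phi$ be $S$-stable. Let $g_0$ be a complete metric on a connected open set $W\subset\Omega$, with $\operatorname{Ric}_{g_0}\ge-(d-1)g_0$. Suppose that $g^*=n^2g_0$ on $W$, where $0<n\le1=n(x)$. Let $\ell_t(v)$ be the $g^*$-length of the initial arc of $\gamma_v$ of $g_0$-length $t$. Then $\ell_t$ is admissible for every $t>0$, and*
$$u(x,\ell_t)\le\coth t,\qquad \mu^*(W)\ge\omega_d\,7^{-d}.$$

*Proof.* See Appendix B.

### C. The Schwarz Lemma

The two lemmas bound the same mean curvature from opposite sides. Combining them gives our main geometric result.

**Theorem III.4 (Schwarz lemma for sensitivity).** *Let $B(x,T)\subset\Omega$ with $T\le r$, and suppose that $g$ has curvature at least $-k^2$ on this ball. Put $R=\frac2k\tanh\frac{kT}2$, with $R=T$ when $k=0$. Every $S$-stable factor satisfies*
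$$S\ge R\sqrt{\phi(x)},\qquad \mu^*(B(x,T))\ge\omega_d\Bigl(\tfrac1{14}R\sqrt{\phi(x)}\Bigr)^d.\tag{2}$$
*In particular, $S(\phi)\ge R\sqrt{\phi(x)}$ for every conformal factor.*

*Proof.* See Appendix C.

*Remark (sharpness).* The first inequality is sharp within a factor of two for all $d,k,r$. Write the space of curvature $-k^2$ as $g=|dz|^2/(1-k^2|z|^2/4)^2$, and take $x=m_0=0$ and $T=r$. Then $\Omega=\{|z|<R\}$. Choose $\phi\ge(1-k^2|z|^2/4)^2$ with equality on $\Omega$. The conformal mean is the Euclidean average, so $\phi(0)=1$ and $N\Delta_N(\phi)=2R$.

*Remark (the role of conformality).* General changes of metric obey no such bound. Pull back the Euclidean metric by a diffeomorphism of $\mathbb R^d$ that fixes $B(0,s)$ pointwise and maps $B(0,r)$ into $B(0,2s)$. Lengths in $B(0,s)$ are unchanged, and the sensitivity is at most $4s/N$ for every $N$.

## IV. Lower Bounds for Private Fréchet Mean Release

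The release (1) can concentrate through its exponential term or through its reference measure. The two inequalities in (2) control these two effects.

**Theorem IV.1 (Error floor).** *Suppose that $g$ has curvature at least $-1/r^2$ on $\Omega$. Let $Z$ have law (1), and assume one of the following.*

*(a) $S(\phi)<\infty$ and $\lambda\le N\varepsilon/(2S(\phi))$. Here $N\ge1$ is arbitrary.*

*(b) $\lambda\le\varepsilon/(2\Delta_N(\phi))$, and $\phi$ belongs to a family $\mathcal F$ of conformal factors whose logarithms form a compact set in the uniform norm. Here $N\ge N_0(\mathcal M,\Omega,\mathcal F,\varepsilon)$.*

*Then, for every dataset and every $y\in B(m_0,r/2)$,*
$$\mathbb P\left[\rho(Z,y)<\frac r{400}\min\Bigl\{1,\frac d{N\varepsilon}\Bigr\}\right]\le2^{-d}.$$

*Proof.* See Appendix D.

**Scope of the Lower Bound.** Case (a) covers every bound $\Delta_N(\phi)\le S/N$ that remains valid as $N$ grows with $\phi$ frozen. The bound in [1, Theorem IV.2] has this form, so it is covered whenever it is valid. The factor itself may depend on $N$ and on the data in any way, since we can condition on the first stage.

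Case (b) allows the exact sensitivity. It covers the factors of [1] when the anchors, bandwidth and regularization parameter are fixed, because they depend continuously on a weight vector in a simplex.

The target $y$ may be the ordinary mean or the conformal mean. Thus the floor persists even if the difference between the two is not counted as error.

*Remark (constants).* Near its center $x$, the exponential term of (1) has scale at least $2\Delta_N(\phi)/(\varepsilon\sqrt{\phi(x)})$ in the original units. For a fixed factor at the center of a Euclidean ball, Theorem III.4 bounds this below by $(2r-o(1))/(N\varepsilon)$. The ordinary Euclidean Laplace mechanism already has scale $2r/(N\varepsilon)$.

## V. Algorithm Design

We now construct factors that escape Theorem IV.1. In this section and the next, assume that
$$\mathcal M\text{ is compact},\qquad|\text{curvature}|\le\kappa,\qquad 4r\le\min\{\operatorname{inj}\mathcal M,\kappa^{-1/2}\}.\tag{3}$$
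These assumptions imply the geometric assumptions of Theorem IV.1.

Fix a small core ball. Our factor equals one except near finitely many radial spokes, along which travel is almost free. Every record is close to a spoke, so it acts almost like its projection onto the core.

**Lemma V.1 (Spoke factor).** *Assume (3). Let $a\in\Omega$, $0<b\le r/2$ and $0<\beta\le b/4$. Let $f$ be the radial projection of $\Omega$ onto $C=\overline B(a,b)$. There is a conformal factor $\phi\le1$, equal to one on $C$, such that every dataset satisfies*
$$\rho^*\bigl(\eta_\phi(D),\eta(f(D))\bigr)\le\beta .$$
*Consequently, $\Delta_N(\phi)\le2.1\,b/N+2\beta$ for every $N$.*

*Proof.* See Appendix E.

The term $2\beta$ does not decay with $N$, which is why Theorem III.4 is not violated. At a given sample size, we can make it as small as we wish.

Fix a public scale $s\le r/12$, and take a maximal $s$-separated subset of $\Omega$ as the set of anchors. Table I gives the mechanism.

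**Table I. Conformal-DP with a spoke factor.**

| Stage | Operation | Budget |
|---|---|---|
| 1: Anchor release | Let $c(a)$ count the records within distance $2s$ of anchor $a$. Sample $a$ with probability proportional to $e^{\varepsilon c(a)/4}$. | $\varepsilon/2$ |
| 1: Conformal factor | Apply Lemma V.1 with $b=6s$ and $\beta=\min\{b/(4N),\,s/(N\varepsilon)\}$. | Post-processing |
| 2: Mean release | Sample $Z$ from (1) with $\lambda=N\varepsilon/(72s)$. | $\varepsilon/2$ |

## VI. Guarantees of Privacy and Utility

**Theorem VI.1 (Density-aware release).** *Assume (3) and $s\le r/12$, and put $Q=\mu(\mathcal M)/(\omega_ds^d)$. The mechanism in Table I is $\varepsilon$-DP on all of $\Omega^N$. If $N\varepsilon\ge600\ln Q$, then every dataset of diameter at most $s$ satisfies*
$$\mathbb P\left[\rho(Z,\eta(D))>900\,\frac{ds}{N\varepsilon}\right]\le2^{-d}.$$

*Proof.* See Appendix F.

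The standard packing argument [5] shows that this rate is optimal.

**Proposition VI.2.** *Assume (3), $s\le r/12$ and $\varepsilon\le d\le N\varepsilon$. For every $\varepsilon$-DP mechanism, some dataset of diameter at most $s$ has error at least $ds/(32N\varepsilon)$ with probability greater than $1/2$.*

*Proof.* See Appendix G.

## VII. Conclusion

Under (3), and for large $N\varepsilon$, the same conformal Laplace release has two different behaviors on data concentrated in the inner half of the domain. With a sensitivity bound $S/N$ valid at all large sample sizes, its error remains at least of order $dr/(N\varepsilon)$ for every factor. With an oscillating factor tuned to $N$, it reaches $ds/(N\varepsilon)$.

Our finite-sample constants leave room for constant-factor gains such as those reported experimentally in [1]. The spoke construction uses a number of spokes exponential in $d$, and we make no claim of computational efficiency. We leave open the factor of two in Theorem III.4 and the least oscillation needed to adapt at a given $N$.

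## Appendix

### A. Proof for Lemma III.2

All geometric quantities in this proof refer to $g^*$. For a finitely supported probability measure $\nu$ on $\Omega$, let $\operatorname{Bar}(\nu)$ be the nonempty compact set of minimizers of
$$F_\nu(y)=\tfrac12\int\rho^*(y,a)^2\,d\nu(a).$$

**Step 1: Stability for measures.** We claim that, for any such $\nu$ and $\nu'$,
$$y\in\operatorname{Bar}(\nu)\cap\Omega\quad\Longrightarrow\quad\rho^*\bigl(y,\operatorname{Bar}(\nu')\bigr)\le S\cdot\mathrm{TV}(\nu,\nu').\tag{4}$$

First suppose that $\operatorname{Bar}(\nu)=\{y\}$. Round the weights of $\nu$ and $\nu'$ to obtain datasets of size $N_j$ that differ in $N_j\mathrm{TV}(\nu,\nu')+O(1)$ entries. Change these entries one at a time. The distance between the two means, computed in $\phi_jg$, is then at most $S\cdot\mathrm{TV}(\nu,\nu')+o(1)$.

The means stay in a bounded set, and their Fréchet functions converge locally uniformly to $F_\nu$ and $F_{\nu'}$. Their limit points therefore lie in $\{y\}$ and $\operatorname{Bar}(\nu')$, which proves (4) in this case.

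In general, $(1-\alpha)\nu+\alpha\delta_y$ has the unique minimizer $y$. Apply the first case and let $\alpha\downarrow0$.

**Step 2: The cut locus.** Suppose that $y,y'\in\operatorname{Bar}(\nu)\cap\Omega$. Applying (4) with $\nu'=(1-\alpha)\nu+\alpha\delta_{y'}$ gives $\rho^*(y,y')\le S\alpha$ for all $\alpha\in(0,1)$. Hence $y=y'$.

For $a,b\in\Omega$, the minimizers for $(1-\alpha)\delta_a+\alpha\delta_b$ are exactly the points at fraction $\alpha$ along minimizing geodesics from $a$ to $b$. This follows from the triangle inequality and the identity
$$(1-\alpha)p^2+\alpha q^2=\alpha(1-\alpha)(p+q)^2+((1-\alpha)p-\alpha q)^2 .$$
Two such geodesics would give two minimizers in $\Omega$ for small $\alpha$. So the minimizing geodesic is unique.

By Bishop's theorem [16], on a complete manifold the points joined to $a$ by two or more minimizing geodesics are dense in the cut locus of $a$. Since $\Omega$ is open, it misses that cut locus. In particular, every geodesic segment contained in $\Omega$ is uniquely minimizing and has no conjugate points.

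**Step 3: Four-point measures.** Put $a_v=\gamma_v(\ell(v))$, $L(v)=\ell(v)+\ell(-v)$, and
$$\nu_v=\frac{\ell(-v)\delta_{a_v}+\ell(v)\delta_{a_{-v}}}{L(v)} .$$
By Step 2, $x$ minimizes $F_{\nu_v}$, and this function is smooth near $x$. For a unit vector $w\perp v$,
$$0\le\operatorname{Hess}F_{\nu_v}(w,w)=\frac{\ell(v)\ell(-v)}{L(v)}(U_v+U_{-v})(w,w)\le\frac{L(v)}4(U_v+U_{-v})(w,w).\tag{5}$$

Let $\nu=(1-\alpha)\nu_v+\alpha\nu_w$. Then $x$ minimizes $F_\nu$, so its Hessian $H$ at $x$ is positive semidefinite. For small $\beta>0$, put $\nu'=\nu+\beta(\delta_{a_w}-\delta_{a_{-w}})$.

By (4), $F_{\nu'}$ has a minimizer $\exp_x(\beta\xi_\beta)$ with $|\xi_\beta|\le S$. Since $\nabla F_{\nu'}(x)=-\beta L(w)w$, the first-order condition in normal coordinates reads
$$0=\beta\bigl(H\xi_\beta-L(w)w\bigr)+O(\beta^2).$$
A limit point $\xi$ as $\beta\downarrow0$ satisfies $H\xi=L(w)w$ and $|\xi|\le S$. By Cauchy–Schwarz,
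$$L(w)^2=H(\xi,w)^2\le H(\xi,\xi)H(w,w)\le S\,L(w)H(w,w).$$
Letting $\alpha\downarrow0$ and using (5), we obtain
$$\frac{L(w)}{L(v)}\le\frac S4(U_v+U_{-v})(w,w).$$

Average over orthonormal pairs $(v,w)$. The left side has mean at least one, because the pair is exchangeable and $z+1/z\ge2$ for $z>0$. The right side has mean $S\,u(x,\ell)/2$. ∎

### B. Proof for Lemma III.3

A geodesic that leaves $W$ has infinite $g_0$-length before it exits, because $g_0$ is complete. One that never leaves also has infinite $g_0$-length, because $n\le1$. Thus $\ell_t$ is defined for all $t$ and is admissible. It satisfies $\partial_t\ell_t=n$, where $n$ is evaluated at $\gamma_v(\ell_t(v))$. Write $u(t)=u(x,\ell_t)$.

**Step 1: Jacobi tensors.** Along $\gamma_v$, use a parallel orthonormal frame of the normal space and the $g^*$-arclength $\tau$. Let $A$ and $E$ be the Jacobi tensors with
$$A(0)=0,\quad A'(0)=I,\qquad E(0)=I,\quad E'(0)=0.$$
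By Lemma III.2, $A(\tau)$ is invertible for $\tau>0$ while the geodesic stays in $W$.

The Jacobi tensor equal to $I$ at $0$ and to $0$ at $\tau$ has initial derivative $-A(\tau)^{-1}E(\tau)$. Hence $U_v=A^{-1}E$, evaluated at the endpoint. The Wronskian identities $A^{\mathsf T}A'=A'^{\mathsf T}A$ and $A^{\mathsf T}E'-A'^{\mathsf T}E=-I$ give
$$(A^{-1}E)'=-(A^{\mathsf T}A)^{-1}.$$
Define
$$J(t)=\mathbb E_v\bigl[n^{-(d-1)/2}\det A(\ell_t(v))\bigr].$$
The arithmetic–geometric mean inequality and Jensen's inequality yield
$$-u'(t)=\mathbb E_v\frac{n\operatorname{tr}(A^{\mathsf T}A)^{-1}}{d-1}\ge\mathbb E_v\bigl[n(\det A)^{-2/(d-1)}\bigr]\ge J(t)^{-2/(d-1)}.\tag{6}$$

**Step 2: Volume comparison.** By Lemma III.2, the map $(t,v)\mapsto\gamma_v(\ell_t(v))$ is injective for $t>0$. In these coordinates, the $g_0$-volume is
$$d\mu_0=n^{-d}\det A\,d\tau\,dv=n^{1-d}\det A\,dt\,dv .$$
Arcs of $g_0$-length less than $t$ stay in the $g_0$-ball $B_0(x,t)$. Using $n\le1$ and Bishop's volume comparison,
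$$d\omega_d\int_0^tJ\le\int_{B_0(x,t)}n^{(d-1)/2}d\mu_0\le\mu_0(B_0(x,t))\le d\omega_d\int_0^t\sinh^{d-1}.\tag{7}$$
Hence $V(t)=\int_0^t(\sinh^{d-1}-J)$ is nonnegative.

**Step 3: Mean curvature.** The convex function $z^{-2/(d-1)}$ lies above its tangent at $z=\sinh^{d-1}t$. So (6) gives
$$(\coth t-u)'\ge\frac2{d-1}\frac{V'}{\sinh^{d+1}t}\ge\frac2{d-1}\Bigl(\frac V{\sinh^{d+1}t}\Bigr)',\tag{8}$$
where the last inequality uses $V\ge0$.

Since $x$ maximizes $n$, we have $n=1+O(t^2)$ as $t\downarrow0$, uniformly in $v$. Therefore
$$\ell_t=t+O(t^3),\qquad u=t^{-1}+O(t),\qquad J=t^{d-1}(1+O(t^2)),\qquad V=O(t^{d+2}).$$
Both $\coth t-u$ and $V/\sinh^{d+1}t$ thus tend to zero. Integrating (8) from zero proves $u(t)\le\coth t$.

**Step 4: Conformal volume.** Lemma III.2 gives $u(2)\ge0$. By (6) and Step 3,
$$\int_1^2J^{-2/(d-1)}\le u(1)-u(2)\le\coth1 .$$
Jensen's inequality gives $\int_1^2J\ge(\tanh1)^{(d-1)/2}$. Also $\int_0^2\sinh^{d-1}\le\sinh^{d-1}2$, because $\sinh^{d-1}$ is at most its own derivative. Apply (7) and Hölder's inequality with exponent $2d/(d-1)$:
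$$\mu^*(W)\ge\int_{B_0(x,2)}n^d\,d\mu_0\ge d\omega_d\frac{(\tanh1)^d}{(\sinh2)^{d+1}}\ge\omega_d7^{-d}.$$
The last inequality uses $\tanh1/\sinh2>1/5$ and $d(7/5)^d\ge3.92>\sinh2$. ∎

### C. Proof for Theorem III.4

It suffices to treat $k>0$, since $k=0$ follows by a limit. On $W=B(x,T)$, put
$$c=\cosh(k\rho(x,\cdot)),\qquad c_T=\cosh kT,\qquad q=\frac{c_T-c}{k\sinh kT},\qquad g_0=q^{-2}g .$$
The function $q$ is smooth, since $T\le\operatorname{inj}\mathcal M$. It has $|\nabla q|\le1$ and tends to zero at $\partial W$, so $g_0$ is complete. Also $q(x)=R/2$.

Hessian comparison gives $\operatorname{Hess}c\le k^2c\,g$. For a $g$-unit vector $v$, the conformal change formula for Ricci curvature gives
$$\begin{aligned}\operatorname{Ric}_{g_0}(qv,qv)&=q^2\operatorname{Ric}_g(v,v)+(d-2)q\operatorname{Hess}q(v,v)+q\Delta_gq-(d-1)|\nabla q|^2\\&\ge-(d-1)\frac{(c_T-c)^2+2c(c_T-c)+c^2-1}{\sinh^2kT}=-(d-1).\end{aligned}$$

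The function $q\sqrt\phi$ attains its maximum $m$ at some $x_1\in W$, and $m\ge R\sqrt{\phi(x)}/2$. The factor $\phi/m^2$ is $(S/m)$-stable and satisfies the assumptions of Lemma III.3 at $x_1$. Lemmas III.2 and III.3 give
$$2\le(S/m)\coth t\quad\text{for all }t>0,\qquad\mu^*(W)\ge\omega_d(m/7)^d .$$
Letting $t\to\infty$ proves (2). ∎

### D. Proof for Theorem IV.1

Put $S=S(\phi)$ in case (a) and $S=N\Delta_N(\phi)$ in case (b). In both cases $\lambda\le N\varepsilon/(2S)$. Let $T=\frac r8\min\{1,\frac d{N\varepsilon}\}$.

**Step 1: Two local bounds.** We show that
$$\sqrt\phi\le5S/r\quad\text{on }\overline B(m_0,3r/4),\tag{9}$$
$$\mu^*(B(x,T))\ge\omega_d\bigl(T\sqrt{\phi(x)}/16\bigr)^d\quad\text{for }x\in B(m_0,5r/8).\tag{10}$$

Take $k=1/r$ in Theorem III.4. For a ball of radius at most $r$, the number $R$ is at least $0.92$ times the radius. In case (a), the radii $r/4$ and $T$ give (9) and (10), respectively.

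In case (b), suppose that (9) fails along a sequence $N_j\to\infty$, at factors $\phi_j\in\mathcal F$ and points $z_j$. A subsequence converges to a factor $\phi_\infty\in\mathcal F$ and a point $z$, where $\phi_\infty$ is $S'$-stable for some $S'\le0.2\,r\sqrt{\phi_\infty(z)}$. Theorem III.4 on $B(z,r/4)$ gives $S'\ge0.23\,r\sqrt{\phi_\infty(z)}$, a contradiction.

For (10) in case (b), note that $T\to0$ as $N\to\infty$. By equicontinuity, eventually $\phi\ge\phi(x)/4$ on $B(x,T)$, uniformly in $x$ and $\phi$. Eventually $\mu(B(x,T))\ge\omega_d(T/2)^d$ as well. These two bounds imply (10).

**Step 2: The output density.** For $x\in B(m_0,5r/8)$ and $z\in B(x,T)$, inequality (9) gives
$$\lambda\rho^*(x,z)\le\frac{N\varepsilon}{2S}\cdot\frac{5S}r\cdot T\le\frac{5d}{16}.$$
By (10), the normalizing constant of (1) is at least
$$e^{-\lambda\rho^*(\eta_\phi(D),x)}\,\phi(x)^{d/2}\,e^{-5d/16}\,\omega_d(T/16)^d .$$
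Since $16e^{5/16}<22$, the density of $Z$ with respect to $\mu$ is at most $(22/T)^d/\omega_d$ at $x$.

Bishop's comparison gives $\mu(B(y,T/50))\le\omega_d(1.01\,T/50)^d$. This ball lies in $B(m_0,5r/8)$, so its probability is at most $(22.22/50)^d\le2^{-d}$. ∎

### E. Proof for Lemma V.1

We use three known facts under (3).

- A ball of radius at most $r$ is strongly convex. Data in such a closed ball have a unique mean, which lies in the ball [17].
- For $z\in C$, Hessian comparison gives $\operatorname{Hess}\frac12\rho(\cdot,z)^2\ge hg$ on $C$, where $h=2b\sqrt\kappa\cot(2b\sqrt\kappa)\ge0.979$.
- The mean of $N$ points in $C$ has sensitivity at most $2b(2-h)/(Nh)\le2.1\,b/N$ [2, Theorem 2].

Put $\theta=\beta^2/(196b)$.

**Step 1: A comparison distance.** Write $t=\rho(a,x)$, and define
$$\psi=\tfrac12(t-2r)_+,\qquad\chi=\min\{t,(b-\psi)_+\}.$$
Extend $f$ to $\mathcal M$ by $f(\exp_a(tv))=\exp_a(\chi v)$, with $f=a$ where $t\ge2r+2b$. This agrees with the radial projection on $\Omega\subset B(a,2r)$.

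For $t\le3r$, write $g=dt^2+g_t$ in polar coordinates. Hessian comparison shows that $g_t$ increases with $t$. We also have $\chi\le t$ and $\chi'^2+\psi'^2\le1$. Hence $(f,\psi):\mathcal M\to C\times\mathbb R$ is 1-Lipschitz. The pseudometric
$$P(x,y)=\sqrt{\rho(f(x),f(y))^2+(\psi(x)-\psi(y))^2}$$
is therefore at most $\rho(x,y)$.

**Step 2: The spokes.** Choose a finite set $\mathcal V$ of unit vectors at $a$ with the following property. Every unit vector $w$ has some $v\in\mathcal V$ such that $\rho(\exp_a tw,\exp_a tv)\le\theta/5$ for all $t\le2r$. The spokes are
$$\{\exp_a(tv):b+\theta/5\le t\le2r\},\qquad v\in\mathcal V .$$
Take $\zeta\in(0,1)$ with $\zeta<\theta/5$, $2r\zeta\le\theta/5$ and $2\zeta|\mathcal V|\le\theta$. Choose a smooth $\phi$ with values in $[\zeta^2,1]$ that equals $\zeta^2$ on the spokes and one outside their $\zeta$-neighborhoods. Then $\phi=1$ on $C$. We claim that, for all $x,y\in\mathcal M$,
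$$\rho^*(x,y)\ge P(x,y)-\theta,\qquad\rho^*(x,f(x))\le\theta+3\psi(x).\tag{11}$$

For the first inequality, the function $P(x,\cdot)$ is 1-Lipschitz for $g$ and constant on each spoke. Its values on the $\zeta$-neighborhoods thus form a set of measure at most $2\zeta|\mathcal V|\le\theta$. Along any path from $x$ to $y$, it takes every value in $[0,P(x,y)]$. The part of the path outside those neighborhoods, where $\phi=1$, therefore has length at least $P(x,y)-\theta$.

For the second inequality, there is nothing to prove if $t\le b$. If $b<t\le2r$, move to a nearby ray with direction in $\mathcal V$, follow it to $\partial C$, and move to $f(x)$. This costs at most $3\theta/5+2r\zeta\le\theta$. If $t>2r$, reaching radius $2r$ costs at most $2\psi(x)$ more, and moving from radius $b$ to radius $\chi$ costs at most $\psi(x)$ more.

**Step 3: Location of the mean.** Put $y=\eta_\phi(D)$, $m=\eta(f(D))$ and $G(z)=\frac1N\sum_i\rho(z,f(x_i))^2$. Each record has $\psi(x_i)=0$. By (11), Minkowski's inequality, the minimality of $y$, and $\rho^*\le\rho$,
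$$\begin{aligned}\sqrt{G(f(y))+\psi(y)^2}&\le\Bigl(\tfrac1N\textstyle\sum_i\rho^*(y,x_i)^2\Bigr)^{1/2}+\theta\\&\le\Bigl(\tfrac1N\textstyle\sum_i\rho^*(m,x_i)^2\Bigr)^{1/2}+\theta\le\sqrt{G(m)}+2\theta .\end{aligned}$$

We have $G(m)\le G(a)\le b^2$ and $\theta\le b$. Strong convexity gives $G(z)\ge G(m)+\frac12\rho(z,m)^2$ on $C$. Hence
$$\tfrac12\rho(f(y),m)^2+\psi(y)^2\le8b\theta .$$
By (11),
$$\rho^*(y,m)\le\theta+3\psi(y)+\rho(f(y),m)\le14\sqrt{b\theta}=\beta .$$
The sensitivity bound follows from the third fact and the triangle inequality. ∎

### F. Proof for Theorem VI.1

**Step 1: Privacy.** The score $c(a)$ has sensitivity one, so the anchor release is $\varepsilon/2$-DP [18]. For every anchor, Lemma V.1 gives $\Delta_N(\phi)\le3b/N=18s/N$. The second stage is thus $\varepsilon/2$-DP. Sequential composition proves the privacy claim.

**Step 2: The anchor.** By (3), the polar volume density at radius $t\le r$ lies between $(t/2)^{d-1}$ and $(2t)^{d-1}$. Hence $Q\ge6^d$. The balls of radius $s/2$ about the anchors are disjoint, so there are at most $4^dQ\le Q^2$ anchors.

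Some anchor has score $N$. The probability of choosing an anchor of score zero is therefore at most $Q^2e^{-N\varepsilon/4}\le6^{-d}$.

If the chosen anchor has positive score, then $D\subset\overline B(a,b/2)$. In that case $f(D)=D$ and $\eta(D)\in\overline B(a,b/2)$. Condition on such an anchor, and put $y=\eta_\phi(D)$. Since $\phi=1$ on $C$, Lemma V.1 gives $\rho(y,\eta(D))\le\beta\le b/4$.

Consequently, $B(y,b/4)\subset C$. On this ball $\rho^*(y,\cdot)=\rho(y,\cdot)$, and outside it $\rho^*(y,\cdot)\ge b/4$.

**Step 3: The noise.** Put $t_0=d/\lambda$ and $X=b/t_0=N\varepsilon/(12d)$. Since $\ln Q\ge d$, we have $X\ge50$. Integrating over $B(y,t_0)$ shows that the normalizing constant is at least $e^{-d}\omega_d(t_0/2)^d$.

For $t\ge12t_0$, we have $e^{-\lambda t}\le e^{-6d}e^{-\lambda t/2}$. Therefore
$$\mathbb P[12t_0\le\rho(Z,y)<b/4]\le\frac{e^{-6d}\,\omega_d\,d!\,(4/\lambda)^d}{e^{-d}\omega_d(t_0/2)^d}\le(8e^{-5})^d\le6^{-d}.$$
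Using $\phi\le1$ and $2eX\le e^{X/8}$, we also obtain
$$\mathbb P[\rho(Z,y)\ge b/4]\le Q(2eX)^de^{-Xd/4}\le Qe^{-N\varepsilon/96}\le6^{-d}.$$
Outside an event of probability at most $3\cdot6^{-d}\le2^{-d}$, the error is at most $12t_0+\beta\le900\,ds/(N\varepsilon)$. ∎

### G. Proof for Proposition VI.2

Let $p=\lfloor d/\varepsilon\rfloor$, so that $1\le p\le N$ and $p\ge d/(2\varepsilon)$. Choose $4^d$ vectors $v\in T_{m_0}\mathcal M$ of norm at most $s$ that are pairwise at least $s/4$ apart. Let $D_v$ consist of $p$ copies of $\exp_{m_0}v$ followed by $N-p$ copies of $m_0$. It has diameter at most $s$ and mean $\exp_{m_0}(pv/N)$.

By (3) and Rauch comparison, $\log_{m_0}$ is 2-Lipschitz on $\overline B(m_0,s)$. The open balls of radius $ps/(16N)$ about these means are thus disjoint.

Suppose that each ball had probability at least $1/2$ under its own dataset. The datasets differ in at most $p$ entries, so group privacy would give $1\ge4^de^{-d}/2$. This is false for $d\ge2$. Some $D_v$ therefore has error at least $ps/(16N)\ge ds/(32N\varepsilon)$ with probability greater than $1/2$. ∎
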